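\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rem}[1]{\medskip\noindent\textbf{\textit{Remark #1:}}}

\begin{document}
\title{\bf A two-thirds barrier for convex linear classification with bounded densities, and when distance-weighted discrimination attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close a linear classifier fitted with a convex margin loss can come to the best linear rule when the features are bounded and their two-dimensional marginals have bounded densities. No lower bound on the density, smoothness or class balance is assumed. For every small $\eta$ we construct one such distribution, with a linear Bayes rule of risk $\eta$, on which every classification-calibrated convex loss, with any ridge penalty, has excess risk at least $\eta^{2/3}/16$. For each nonincreasing Lipschitz calibrated convex loss whose slope vanishes at $+\infty$, we then give a formula for the worst-case risk of its unpenalized minimizer, up to constant factors in the risk and in $\eta$. For the generalized distance-weighted discriminant with exponent $q$, this risk has order $\eta^{2/3}$ if $q\le1/2$, order $\eta^{1/(1+q)}$ if $1/2\le q\le1$, and order $\eta^{1/2}$ if $q\ge1$. Thus the method is rate-optimal among convex margin losses exactly when $q\le1/2$, whereas the hinge and logistic losses have order $\eta^{1/2}$. The upper bounds extend to finite samples and to a differentially private online federated algorithm.
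\end{abstract}

\noindent{\it Keywords:} Distance-weighted discriminant; Convex surrogate; Bayes risk; Label noise; Lower bound.

\section{Introduction}

Classifiers for streaming and decentralized data are usually fitted with a convex loss, because gradients can be added across clients and perturbed for privacy. \citet{guo} built such a framework on the generalized distance-weighted discriminant (DWD) of \citet{marron} and \citet{wang}. Their Theorem 3 asserts that the misclassification risk of the fitted linear rule converges to that of the best linear rule. The proof uses a comparison inequality of \citet{wang} without its approximation error, and that error need not vanish for linear rules. This leaves two questions. What is the strongest valid guarantee of this kind, and how does it depend on the DWD exponent $q$?

Some assumption on the features is necessary, as shown by \citet{long} and \citet{bendavid}; see also \citet{dgt}. Write $\eta$ for the risk of the best linear rule. \citet{frei} assumed light tails and bounded one-dimensional marginal densities, and proved that logistic regression has risk $O(\eta^{1/2})$ up to logarithms. Their bounds become weaker for losses with polynomial tails, such as DWD. \citet{ji} constructed a bounded density of bounded support on which the logistic minimizer does have risk of order $\eta^{1/2}$. \citet{dktz} gave lower bounds that apply to all monotone convex losses at once: $\eta\log(1/\eta)$ for log-concave features, and powers of $\eta$ for heavy-tailed features.

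Nearly linear rates are known under more structure. \citet{abl} used localization for log-concave features, \citet{dktz} used a nonconvex loss, and \citet{ji} used either a second optimization stage or a Lipschitz density. All these settings have two-dimensional marginal densities that are bounded \emph{below} near the decision boundary. That is a restrictive condition for data pooled from heterogeneous clients, which may form clusters with empty space between them.

This article keeps only an upper bound on the two-dimensional marginal densities. The condition is stronger than the one-dimensional condition of \citet{frei}, but it holds for every bounded density on a bounded set. To our knowledge, the best rate of a convex loss on this class had not been located between $\eta$ and $\eta^{1/2}$. For bounded features satisfying this condition, our contributions are the following.
\begin{itemize}
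\item We construct, for each small $\eta$, a single distribution on which every calibrated convex margin loss has excess risk at least $\eta^{2/3}/16$, for every ridge penalty. Its Bayes rule is linear (Theorem~\ref{t:barrier}).
\item We find the worst-case rate of every nonincreasing Lipschitz calibrated convex loss whose slope vanishes at $+\infty$ (Theorems~\ref{t:upper} and~\ref{t:lower}). Such a loss $V$ attains $\eta^{2/3}$ if and only if $t^{3/2}|V'(t)|$ is nondecreasing on $(0,\infty)$ up to a constant factor (Theorem~\ref{t:iff}).
\item We deduce that DWD improves on the square-root rate exactly when $q<1$, and attains the barrier exactly when $q\le1/2$ (Corollary~\ref{c:dwd}). The loss needs no knowledge of $\eta$.
\item We prove the upper bounds for every point with a small gradient. They therefore apply to penalized empirical minimizers and to a one-pass federated algorithm with differential privacy.
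\end{itemize}
All proofs are in the Appendix.

\section{Preliminary and problem setup}

\subsection{Distance-weighted discriminant and other convex losses}

Let $(X,Y)\in\R^p\times\{-1,1\}$ have law $P$, where $p\ge2$. Put $\bar X=(1,X^T)^T$ and $\theta=(\beta_0,\beta^T)^T$. The misclassification risk is
\[
R(\theta)=P(Y\bar X^T\theta\le0).
\]
For a convex loss $V:\R\to\R$ and a penalty $\lambda\ge0$, the population objective is
\begin{equation}\label{e:obj}
L_P(\theta)+\frac\lambda2\|\beta\|^2,\qquad L_P(\theta)=\E_P V(Y\bar X^T\theta).
\end{equation}
Its empirical version uses the empirical law $P_N$ of $N$ independent observations in place of $P$.

Let $\psi$ be minus the left derivative of $V$. It is nonincreasing and left-continuous. Every classification-calibrated convex loss has $\psi(0)>0$ \citep{bjm}. The generalized DWD loss with exponent $q>0$ is
\[
V_q(t)=\begin{cases}1-t,&t\le t_q,\\[2pt] \dfrac{q^q}{(q+1)^{q+1}}\,t^{-q},&t>t_q,\end{cases}
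\qquad t_q=\frac q{q+1}.
\]
For this loss, $\psi(t)=1$ when $t\le t_q$ and $\psi(t)=(t_q/t)^{q+1}$ when $t>t_q$.

\subsection{Notation and problem setup}

Norms are Euclidean, and $\E[g;A]$ means $\E[g1_A]$. We use the following conditions.

\textit{Condition 1.} $\|\bar X\|\le D$ almost surely.

\textit{Condition 2.} The orthogonal projection of $X$ onto each two-dimensional subspace has a density bounded by $U$.

\textit{Condition 3.} $V$ is convex, $0\le\psi\le1$, $a:=\psi(0+)>0$, and $\psi(t)\to0$ as $t\to\infty$.

The DWD and hinge losses satisfy Condition 3 with $a=1$, and the logistic loss satisfies it with $a=1/2$. We call $\theta$ \emph{$\gamma$-stationary} for a law $\mu$ if $L_\mu$ has a subgradient at $\theta$ of norm at most $\gamma$.

Fix $D\ge4$ and $U\ge1$. The \emph{worst-case risk} $\mathcal W_V(\eta)$ is the supremum of $R(\theta)$ over all $p\ge2$, all laws $P$ that satisfy Conditions 1 and 2 and have a linear rule of risk at most $\eta$, and all minimizers $\theta$ of $L_P$. Our goal is to determine $\mathcal W_V$ and to find the losses for which it is smallest.

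\section{A barrier for all convex losses}

The first theorem gives one distribution that defeats every choice of loss and ridge penalty. The loss need not be monotone or Lipschitz.

\begin{theorem}\label{t:barrier}
For every $p\ge2$ and $0<\eta\le1/8$ there is a law $P$ with the following properties.
\begin{enumerate}
\item[(i)] $X$ has a density that is bounded by $1$ and supported in $[-3,3]^p$.
\item[(ii)] The Bayes rule is linear and has risk $\eta$.
\item[(iii)] For every convex $V$ with $\psi(0)>0$ and every $\lambda\ge0$, each minimizer $\theta$ of \eqref{e:obj} satisfies
\[
R(\theta)\ge\eta+\frac{\eta^{2/3}}{16}.
\]
\end{enumerate}
\end{theorem}

\rem1 For DWD on this distribution, the origin is not a minimizer, because $\E[YX_1]>0$. Moreover, $R$ is continuous away from the origin. Hence every estimator that converges in probability to a minimizer of \eqref{e:obj} has limiting excess risk at least $\eta^{2/3}/16$. The risk consistency in Theorem 3 of \citet{guo} therefore needs further assumptions, even when the Bayes rule is linear. Tuning $q$ and $\lambda$ does not restore it.

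\rem2 The construction has a large-margin part, a part that tilts the fitted boundary, and a part that is misclassified as a result. This division of roles comes from \citet{long}. A thin skewed strip was used for the logistic loss by \citet{ji}, and excluding stationary points from a cone for all losses at once is the strategy of \citet{dktz}. Here the misclassified part is a rectangle with sides of order $\eta^{1/3}$. Its mass has order $\eta^{2/3}$, but its effect on the gradient in $\beta$ has order only $\eta$.

\section{The exact rate of a loss}

Assume Condition 3. For $0<\eta<a$, define
\begin{equation}\label{e:Psi}
\tau(\eta)=\sup\{t>0:\psi(t)\ge\eta\},\qquad
\Psi(\eta)=\sup_{0<s\le1}\;s\,\min\Big\{\psi\big(s\tau(\eta)\big),\frac{\eta}{s^2}\Big\}^{2/3}.
\end{equation}
Set $\Psi(\eta)=1$ for $\eta\ge a$. For $\eta<a$ we have $0<\tau(\eta)<\infty$, and $\psi(\tau(\eta))\ge\eta$ by left-continuity. Taking $s=1$ for the lower bound and using $\psi\le1$ for the upper bound gives
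\begin{equation}\label{e:range}
\eta^{2/3}\le\Psi(\eta)\le\eta^{1/2},\qquad 0<\eta<a.
\end{equation}
For a confidence parameter $\alpha\in(0,1)$, put
\[
K=\max\{1,2\pi^2UD^5\},\qquad
\zeta_N=\frac{16(p+2)\log(2N+1)+4\log(8/\alpha)}{N}.
\]

The next theorem bounds the risk of every approximately stationary point, whatever its norm.

\begin{theorem}\label{t:upper}
Suppose that Conditions 1--3 hold and that $R(w)\le\eta$ for some $w$, where $\eta>0$.
\begin{enumerate}
\item[(i)] Every $\gamma$-stationary point $\theta$ for $P$ satisfies
\[
R(\theta)\le\frac{170K^2}{a}\,\Psi\big(100K(\eta+\gamma)\big).
\]
\item[(ii)] With probability at least $1-\alpha$, for all $\gamma\ge0$, every $\gamma$-stationary point for $P_N$ satisfies the same bound with $\eta+\gamma+\zeta_N$ in place of $\eta+\gamma$.
\end{enumerate}
\end{theorem}

The matching lower bound also holds with any ridge penalty.

\begin{theorem}\label{t:lower}
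Suppose that Condition 3 holds and that $0<\eta\le1/8$. There is a law on $\R^2\times\{-1,1\}$ that satisfies Conditions 1 and 2 with $D=4$ and $U=1$, has a linear Bayes rule of risk $\eta$, and has the following property. For every $\lambda\ge0$, the objective \eqref{e:obj} has a minimizer, and every minimizer satisfies
\[
R(\theta)\ge\eta+\frac1{32}\Psi(a\eta/2).
\]
Consequently,
\begin{equation}\label{e:law}
\frac1{32}\Psi(a\eta/2)\le\mathcal W_V(\eta)\le\frac{170K^2}{a}\Psi(100K\eta).
\end{equation}
\end{theorem}

\rem3 Informally, label noise can hold $\|\theta\|$ down to about $\tau(\eta)$. Correctly classified points at distance $s$ from the boundary then have mass of order $s$ and gradient weight $g=\psi(s\tau)$. A weight above $\eta/s^2$ would overcome the noise and increase $\|\theta\|$, which explains the minimum in \eqref{e:Psi}. These points tilt the boundary with force $sg$. A misclassified rectangle with sides $sr$ and $r$ resists with force $sr^3$. Balancing the two gives misclassified mass $sr^2=sg^{2/3}$.

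\medskip
For DWD the function $\Psi$ is an exact power. Define
\[
\kappa(q)=\begin{cases}2/3,&0<q\le1/2,\\ 1/(1+q),&1/2\le q\le1,\\ 1/2,&q\ge1.\end{cases}
\]

\begin{corollary}\label{c:dwd}
There is a constant $C$, depending only on $D$ and $U$, such that for all $q>0$ and $0<\eta\le1/8$,
\[
\frac{\eta^{\kappa(q)}}{64}\le\mathcal W_{V_q}(\eta)\le C\eta^{\kappa(q)}.
\]
If $P$ satisfies Conditions 1 and 2 and has a linear rule of risk at most $\eta$, then with probability at least $1-\alpha$ every minimizer $\hat\theta$ of the empirical DWD objective with penalty $\lambda$ satisfies
\[
R(\hat\theta)\le C\big(\eta+\sqrt\lambda+\zeta_N\big)^{\kappa(q)}.
\]
For the hinge and logistic losses, $\mathcal W_V(\eta)$ has order $\eta^{1/2}$.
\end{corollary}

\rem4 The standard choice $q=1$ has the same worst-case order as the support vector machine. In the real data study of \citet{guo}, all four methods are most accurate at $q=0.01$ and least accurate at $q=100$. This is in line with Corollary~\ref{c:dwd}, although a worst-case rate does not predict the outcome on one dataset.

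\medskip
The threshold $q=1/2$ is a case of the following characterization of the optimal losses.

\begin{theorem}\label{t:iff}
Under Condition 3, $\mathcal W_V(\eta)=O(\eta^{2/3})$ as $\eta\to0$ if and only if there is $B<\infty$ such that
\begin{equation}\label{e:iff}
t_1^{3/2}\psi(t_1)\le B\,t_2^{3/2}\psi(t_2)\qquad\text{whenever }0<t_1\le t_2.
\end{equation}
\end{theorem}

Bounded support can be replaced by light tails at a logarithmic cost, which we have not tried to optimize. The resulting bound does not depend on the dimension.

\begin{proposition}\label{p:tail}
Suppose that Condition 2 holds and that $P(|v^TX|>t)\le2e^{-t/\sigma}$ for all unit vectors $v$ and all $t>0$. If some linear rule has risk at most $\eta\in(0,1/2]$, then every minimizer of $L_P$ with loss $V_q$ satisfies
\[
R(\theta)\le C\eta^{\kappa(q)}\log^{14}(1/\eta),
\]
where $C$ depends only on $\sigma$ and $U$.
\end{proposition}

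\section{Online federated learning with differential privacy}

Theorem~\ref{t:upper} requires only a small gradient. Standard stochastic gradient descent \citep{gl}, combined with the Laplace mechanism \citep{dwork}, therefore attains the same rates in the setting of \citet{guo}.

There are $M$ clients and $b$ batches. In each batch, client $m$ receives $n$ fresh independent observations from a law $P^{(m)}$. The client laws may differ, and risk is measured under $P=M^{-1}\sum_mP^{(m)}$. All records satisfy $\|\bar x\|\le D$. For a privacy budget $\epsilon>0$, put
\[
\Lambda=\frac{D^2(q+1)^2}{q},\qquad
v^2=\frac{D^2}{Mn}+\frac{8D^2(p+1)^2}{Mn^2\epsilon^2},\qquad
\rho=\min\Big\{\frac1\Lambda,\frac1{v\sqrt{\Lambda b}}\Big\}.
\]

\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\toprule
{\bf Algorithm 1:} Private online federated DWD by gradient steps\\
\midrule
1. Set $\theta_0=0$ and draw $J$ uniformly from $\{0,\dots,b-1\}$.\\
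2. For $j=1,\dots,b$, carry out steps 3 and 4.\\
3. Each client averages $yV_q'(y\bar x^T\theta_{j-1})\bar x$ over its $j$th batch. It adds independent Laplace noise of scale $2D\sqrt{p+1}/(n\epsilon)$ to each coordinate and sends the result $g_j^{(m)}$.\\
4. The server sets $\theta_j=\theta_{j-1}-\rho M^{-1}\sum_m g_j^{(m)}$.\\
5. Output $\operatorname{sign}(\bar x^T\theta_J)$.\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{p:online}
The full transcript of Algorithm 1 is $\epsilon$-differentially private with respect to replacing one record. If $P$ satisfies Condition 2 and has a linear rule of risk at most $\eta>0$, then
\[
\E R(\theta_J)\le C\Big\{\eta+\Big(\frac{2\Lambda}b+3v\sqrt{\frac\Lambda b}\Big)^{1/2}\Big\}^{\kappa(q)},
\]
where $C$ depends only on $D$ and $U$.
\end{proposition}

\rem5 With $q=1/2$, the bound tends to $C\eta^{2/3}$ as $b\to\infty$, for any fixed batch size and privacy budget. The convergence of the renewable Newton recursion of \citet{guo} is not analyzed here. Theorem~\ref{t:upper} applies to its output whenever that output has a small gradient.

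\section{Conclusion}

For bounded features with bounded two-dimensional marginal densities, the best worst-case risk of a convex margin loss has order $\eta^{2/3}$. Under Condition 3, the rate of each loss is given by \eqref{e:law}. Generalized DWD attains the optimal order exactly when $q\le1/2$, and the same order can be reached privately from a federated stream. The lower bounds concern minimizers of a single objective of the form \eqref{e:obj}. They do not cover nonconvex losses, nonlinear features, or methods that reweight the data over several stages.

\section*{Appendix}

\noindent{\bf The construction.} Fix $0<\eta\le1/8$ and $s,r\in(0,1]$. Let $Z\in\R^2$ be a mixture of the uniform laws on three rectangles, with the following masses:
\[
\begin{array}{ll}
Q_1=[2,3]\times[-1,1],&m_1=1-m_2-m_3\ge5/8,\\[2pt]
Q_2=[s/2,s]\times[-2,-1],&m_2=s/4,\\[2pt]
Q_3=[-sr/8,0]\times[r,2r],\qquad&m_3=sr^2/8.
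\end{array}
\]
Let $S$ be a uniform sign and let $W$ be uniform on $[-1,1]^{p-2}$, with $Z,S,W$ independent. Put $X=(SZ,W)$. Given these variables, let $Y=-S$ with probability $\chi(Z)=(\eta/m_1)1\{Z\in Q_1\}\le1/5$, and let $Y=S$ otherwise. Call this law $P_{s,r}$.

The density of $Z$ is at most $1$, and hence so is that of $X$. For $p=2$ we have $\|\bar X\|^2\le11$. The function $z_1+sz_2/6$ is positive on all three rectangles. Therefore $S=\operatorname{sign}(X_1+sX_2/6)$ is the Bayes rule, and its risk is $\eta$.

\begin{lemma}\label{l:cone}
Suppose that $s^2r^3\le\eta$, that $V$ is convex with $\psi(0)>0$, and that $\lambda\ge0$. If a minimizer $\theta$ of \eqref{e:obj} under $P_{s,r}$ has $R(\theta)<\eta+sr^2/16$, then some $t>0$ satisfies
\begin{equation}\label{e:cone}
\psi(t)\ge0.9\,\eta\,\psi(-t)\qquad\text{and}\qquad\psi(st)\le\tfrac12r^3\psi(-t).
\end{equation}
\end{lemma}

\begin{proof}
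Write $\tilde\beta=(\beta_1,\beta_2)^T$. The variable $S\bar X^T\theta-\tilde\beta^TZ$ is symmetric about zero and independent of $Z$. Hence
\[
R(\theta)-\eta\ge\tfrac12\E\big[1-2\chi(Z);\ \tilde\beta^TZ\le0\big].
\]
Consider the set $\{z:\tilde\beta^Tz\le0\}$.
\begin{itemize}
\item If $\beta_1\le0$, it contains at least half of $Q_1$, so the excess risk is at least $(m_1-2\eta)/4\ge3/32$.
\item If $\beta_1>0$ and $\beta_2\ge s\beta_1$, it contains $Q_2$, so the excess risk is at least $s/8$.
\item If $\beta_1>0$ and $\beta_2\le0$, it contains $Q_3$, so the excess risk is at least $sr^2/16$.
\end{itemize}
All three cases contradict the hypothesis. Thus $0<\beta_2<s\beta_1$. Put $t=\beta_1$ and $k=\psi(-t)\ge\psi(0)>0$.

The objective is unchanged when $\beta_0,\beta_3,\dots,\beta_p$ all change sign. By convexity, $(0,\beta_1,\beta_2,0,\dots,0)$ is also a minimizer. The vector $\Xi=Y(X_1,X_2)^T$ is a mixture of the uniform laws on $Q_0=-Q_1$, $Q_1$, $Q_2$ and $Q_3$, with masses $\eta$, $m_1-\eta$, $m_2$ and $m_3$. Since $\tilde\beta^T\Xi$ has no atoms, the objective is differentiable at this minimizer, and
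\begin{equation}\label{e:foc}
\E[\psi(\tilde\beta^T\Xi)\,\Xi_j]=\lambda\beta_j\ge0,\qquad j=1,2.
\end{equation}

Let $F_i=\E[\psi(\tilde\beta^T\Xi);\Xi\in Q_i]$. The function $z\mapsto\psi(\tilde\beta^Tz)$ is nonincreasing in each coordinate, so on each rectangle its covariance with either coordinate is nonpositive. The contribution of $Q_i$ to \eqref{e:foc} is therefore at most $F_i$ times the $j$th coordinate of the center of $Q_i$. The four centers are
\[
(-5/2,\,0),\qquad(5/2,\,0),\qquad(3s/4,\,-3/2),\qquad(-sr/16,\,3r/2).
\]
Taking $j=2$ and then $j=1$ gives
\begin{equation}\label{e:forces}
F_2\le rF_3,\qquad
\frac52(F_0-F_1)\le\frac{3s}4F_2-\frac{sr}{16}F_3\le\frac{11}{16}srF_3.
\end{equation}
The margin $\tilde\beta^Tz$ is at most $-t$ on $Q_0$, at least $t$ on $Q_1$, at most $st$ on $Q_2$, and at least $-t$ on $Q_3$. Thus
\[
F_0\ge\eta k,\qquad F_1\le(m_1-\eta)\psi(t),\qquad F_2\ge\frac s4\psi(st),\qquad F_3\le\frac{sr^2}8k.
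\]
The first inequality in \eqref{e:forces} now gives $\psi(st)\le r^3k/2$. The second gives
\[
F_1\ge\eta k-\frac{11}{320}s^2r^3k\ge0.9\,\eta k>0.
\]
Since $0<m_1-\eta\le1$, it follows that $\psi(t)\ge0.9\,\eta k$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:barrier}}:
\begin{proof}
Take $P_{s,r}$ with $s=1$ and $r=\eta^{1/3}$. Properties (i) and (ii) were checked above. If (iii) failed, Lemma~\ref{l:cone} would give $0.9\,\eta\psi(-t)\le\psi(t)\le0.5\,\eta\psi(-t)$. This is impossible because $\psi(-t)>0$.
\end{proof}

For the upper bound, put $z=Y\bar X/D$, so that $\|z\|\le1$.

\begin{lemma}\label{l:rect}
Assume Conditions 1 and 2. Let $e,f\in\R^{p+1}$ be unit vectors at angle $\vartheta\in(0,\pi)$. For all $s,t>0$,
\[
P(|e^Tz|\le s)\le Ks,\qquad P(|e^Tz|\le s,\ |f^Tz|\le t)\le\frac{2Kst}{\sin\vartheta}.
\]
\end{lemma}

\begin{proof}
First let $e\perp f$. Choose a plane $H\subset\R^p$ with $e,f\in\R\times H$, and let $X_H$ be the projection of $X$ onto $H$. The map $x\mapsto(1,x)/\|(1,x)\|$, from $H$ to the unit sphere of $\R\times H$, is injective and has Jacobian $\|(1,x)\|^{-3}$. The image $\Omega$ of $X_H$ therefore has density at most $UD^3$ on that sphere. Since $\|(1,X_H)\|\ge1$, the joint event in the lemma implies $|e^T\Omega|\le Ds$ and $|f^T\Omega|\le Dt$.

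Use coordinates $e^T\Omega=h$ and $f^T\Omega=\sqrt{1-h^2}\cos\phi$, in which the area element is $dh\,d\phi$. The set $\{\phi\in[0,2\pi):|\cos\phi|\le c\}$ has length at most $2\pi c$. The relevant area is thus at most
\[
\int_{|h|\le\min(Ds,1)}\frac{2\pi Dt}{\sqrt{1-h^2}}\,dh\le2\pi^2D^2st.
\]
So the joint probability is at most $Kst$ when $e\perp f$. Taking $t=1$ proves the first claim.

For a general angle, assume by symmetry that $s\le t$. Write $f=e\cos\vartheta+e'\sin\vartheta$, where $e'$ is a unit vector orthogonal to $e$. The joint event implies $|e'^Tz|\le2t/\sin\vartheta$, and the orthogonal case applies.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:upper}}:
\begin{proof}
{\it Step 1: a common setting for both parts.} Let $\mathcal S$ be the family of intersections of at most four open or closed affine halfspaces in the variable $z$. We work with a law $\mu$ such that
\begin{equation}\label{e:compare}
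\mu(A)\le2P(A)+\zeta,\qquad P(A)\le2\mu(A)+\zeta\qquad\text{for all }A\in\mathcal S.
\end{equation}
For (i), take $\mu=P$ and $\zeta=0$.

For (ii), note that $\mathcal S$ has at most $(2N+1)^{4(p+2)}$ traces on $2N$ points. The Vapnik--Chervonenkis relative deviation inequalities \citep[Theorem 5.1]{bbl} then state that, with probability at least $1-\alpha$, all $A\in\mathcal S$ satisfy
\[
P(A)-P_N(A)\le\sqrt{P(A)\zeta_N},\qquad P_N(A)-P(A)\le\sqrt{P_N(A)\zeta_N}.
\]
This gives \eqref{e:compare} with $\mu=P_N$ and $\zeta=\zeta_N$. The rest of the proof is deterministic. If $0\le g\le1$ and the sets $\{g>y\}$, $0<y<1$, belong to $\mathcal S$, then integrating \eqref{e:compare} over $y$ gives
\begin{equation}\label{e:layer}
\E_\mu g\le2\E_Pg+\zeta.
\end{equation}

Put $\delta_0=\eta+\gamma+\zeta$ and $\delta=100K\delta_0$. If $\delta\ge a$, the theorem is trivial. Assume that $\delta<a$, so $\delta_0<1/100$. Normalize $\|w\|=1$ and write $\xi=w^Tz$.

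A subgradient of a finite convex expectation is the expectation of a measurable selection of subgradients \citep{rw}. Hence there is a weight $\omega$ such that
\begin{equation}\label{e:stat}
\psi(t+)\le\omega\le\psi(t)\ \text{ at margin }t=D\theta^Tz,\qquad\|\E_\mu[\omega z]\|\le\gamma/D\le\gamma.
\end{equation}
In particular $0\le\omega\le1$, and $\omega\ge a$ at every misclassified point.

{\it Step 2: the gradient in direction $w$.} By \eqref{e:compare} and \eqref{e:stat},
\begin{equation}\label{e:budget}
\E_\mu[\omega\xi;\xi>0]\le\gamma+\mu(\xi\le0)\le2\delta_0\le\delta.
\end{equation}
Lemma~\ref{l:rect} gives $P(\xi>1/(4K))\ge3/4-\eta$, so $\mu(\xi>1/(4K))\ge1/4$. If $\omega\ge\delta$ held $\mu$-almost everywhere on this set, the left side of \eqref{e:budget} would be at least $\delta/(16K)>2\delta_0$. So some point $z$ with $\|z\|\le1$ and $\xi>1/(4K)$ has $\omega<\delta$. By \eqref{e:stat}, its margin is at least $\tau(\delta)>0$.

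Thus $\theta\ne0$. Put $T=D\|\theta\|$ and $u=\theta/\|\theta\|$. The same point shows that
\[
T\ge\tau(\delta),\qquad\|w+u\|\ge(w+u)^Tz>\frac1{4K}.
\]
If $u=w$, then $R(\theta)\le\eta$ and we are done. Otherwise let $\varphi=\|w-u\|$, $f=(w-u)/\varphi$ and $\nu=f^Tz$. The sine of the angle between $w$ and $f$ equals $\|w+u\|/2$. Lemma~\ref{l:rect} therefore gives
\begin{equation}\label{e:rect}
P(|\xi|\le s,\ |\nu|\le t)\le16K^2st.
\end{equation}
The margin of $\theta$ is $T(\xi-\varphi\nu)$. Hence
\[
R(\theta)\le\eta+P(A),\qquad A=\{0<\xi\le\varphi\nu\}.
\]

{\it Step 3: a pointwise bound on $\psi$.} Put
\[
\Delta=\Psi(\delta),\qquad s_*=\frac{\delta^2}{\Delta^3},\qquad h=\min\{\varphi,s_*\},\qquad G=\frac{\Delta^{3/2}}{h^{1/2}}.
\]
By \eqref{e:range}, $s_*\le1$. Also $G\ge\Delta^{3/2}s_*^{-1/2}=\delta/s_*\ge\delta$.

The definition of $\Psi$ gives $\min\{\psi(s\tau(\delta)),\delta/s^2\}\le(\Delta/s)^{3/2}$ for $0<s\le1$. When $s<s_*$, the second entry of the minimum exceeds the right side. Using $T\ge\tau(\delta)$, and left-continuity at $s=s_*$, we obtain
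\begin{equation}\label{e:point}
\psi(Ts)\le(\Delta/s)^{3/2},\qquad0<s\le s_*.
\end{equation}

{\it Step 4: the gradient in direction $f$.} Let $A^-=\{\xi>0,\nu<0\}$. The product $\omega\nu$ is at least $a\nu$ on $A$ and at least $-1$ on $\{\xi\le0\}$. Outside these two sets and $A^-$, it is nonnegative. Thus \eqref{e:stat} and the bound $\gamma+\mu(\xi\le0)\le\delta$ give
\begin{equation}\label{e:torque}
a\,\E_\mu[\nu;A]\le\delta+\E_\mu[\omega|\nu|;A^-].
\end{equation}
On $A^-$ the margin equals $T(\xi+\varphi|\nu|)$. We split $A^-$ into three parts.

Where $\xi\le h$, the margin is at least $Th|\nu|$. By \eqref{e:point},
\[
\omega|\nu|\le\min\{1,(\Delta/h)^{3/2}|\nu|^{-1/2}\}.
\]
Since $|\nu|\le1$, inequality \eqref{e:rect} gives
\[
\E_P[|\nu|^{-1/2};0<\xi\le h]\le16K^2h\int_0^\infty\min\{1,y^{-2}\}\,dy=32K^2h.
\]
By \eqref{e:layer}, this part contributes at most $64K^2G+\zeta$.

Where $h<\xi\le s_*$, the margin is at least $T\xi$, so $\omega|\nu|\le\min\{1,(\Delta/\xi)^{3/2}\}$. Lemma~\ref{l:rect} gives
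\[
\E_P[\xi^{-3/2};\xi>h]\le\int_0^{h^{-3/2}}Ky^{-2/3}\,dy=3Kh^{-1/2}.
\]
By \eqref{e:layer}, this part contributes at most $6KG+\zeta$.

Where $\xi>s_*$, inequality \eqref{e:budget} bounds the contribution by $\delta/s_*\le G$.

Since $\zeta\le\delta\le G$ and $K\ge1$, substitution into \eqref{e:torque} yields
\begin{equation}\label{e:moment}
\E_\mu[\nu;A]\le74K^2G/a.
\end{equation}

{\it Step 5: the mass of $A$.} Let $r=(\Delta/h)^{1/2}$, so that $G/r=hr^2=\Delta$. Split $A$ into
\[
A_1=A\cap\{\nu>r\},\quad A_2=A\cap\{\nu\le r,\ \xi\le hr\},\quad A_3=A\cap\{\nu\le r,\ \xi>hr\}.
\]
By \eqref{e:moment}, $\mu(A_1)\le74K^2\Delta/a$. By \eqref{e:rect}, $P(A_2)\le16K^2\Delta$. If $h=\varphi$, then $A_3$ is empty. Otherwise $h=s_*$ and $hr=\delta/\Delta$, so \eqref{e:budget} and $\omega\ge a$ on $A$ give $\mu(A_3)\le\Delta/a$.

Both $A_1$ and $A_3$ belong to $\mathcal S$. Using \eqref{e:compare} and $\eta+2\zeta\le\delta\le\Delta$, we conclude that
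\[
R(\theta)\le\eta+2\zeta+16K^2\Delta+\frac{150K^2\Delta}{a}\le\frac{170K^2}{a}\Delta.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:lower}}:
\begin{proof}
Put $\eta'=a\eta/2$. For $s\in(0,1]$, define $r\in(0,1]$ by
\[
r^3=\min\{\psi(s\tau(\eta')),\ \eta'/s^2\}.
\]
Then $s^2r^3\le\eta$. Choose $s$ so that $sr^2\ge\Psi(\eta')/2$, and take the law $P_{s,r}$ with $p=2$.

Both labels have positive conditional probability on an open set. Thus for every $\theta\ne0$,
\[
\lim_{c\to\infty}\frac{L_P(c\theta)}{c}=\psi(-\infty)\,\E\big[(-Y\bar X^T\theta)_+\big]>0.
\]
The convex objective \eqref{e:obj} is therefore coercive and has a minimizer.

Suppose that some minimizer has $R(\theta)<\eta+sr^2/16$, and let $t$ satisfy \eqref{e:cone}. We have $a\le\psi(-t)\le1$. The first inequality in \eqref{e:cone} gives $\psi(t)\ge\eta'$, so $t\le\tau(\eta')$. Hence $\psi(st)\ge\psi(s\tau(\eta'))\ge r^3$. This contradicts the second inequality. So every minimizer has excess risk at least $sr^2/16\ge\Psi(\eta')/32$. Combining this with Theorem~\ref{t:upper}(i) at $\gamma=0$ gives \eqref{e:law}.
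\end{proof}

\noindent{\bf Proof of Corollary \ref{c:dwd}}:
\begin{proof}
For $V_q$ and $\eta<1$, we have $\tau(\eta)=t_q\eta^{-1/(1+q)}$, so $\psi(s\tau(\eta))=\min\{1,\eta s^{-1-q}\}$. With $\bar q=\min\{q,1\}$,
\[
\Psi(\eta)=\sup_{0<s\le1}\min\big\{s,\ \eta^{2/3}s^{(1-2\bar q)/3}\big\}.
\]
If $\bar q\le1/2$, the supremum is attained at $s=1$. Otherwise it is attained where the two entries agree, at $s=\eta^{1/(1+\bar q)}$. In both cases $\Psi(\eta)=\eta^{\kappa(q)}$. The first claim now follows from \eqref{e:law} with $a=1$.

Comparing $\hat\theta$ with the origin gives $\lambda\|\hat\beta\|^2/2\le V_q(0)=1$. The unpenalized empirical gradient at $\hat\theta$ thus has norm $\lambda\|\hat\beta\|\le\sqrt{2\lambda}$. Theorem~\ref{t:upper}(ii) gives the second claim.

For the hinge loss $\tau(\eta)=1$, and for the logistic loss $\tau(\eta)\le\log(1/\eta)$. In both cases $\sqrt\eta\,\tau(\eta)\le1$ and $\psi(1)\ge1/4$. Taking $s=\sqrt\eta$ gives $\Psi(\eta)\ge4^{-2/3}\sqrt\eta$. The last claim follows from \eqref{e:range} and \eqref{e:law}.
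\end{proof}

\noindent{\bf Proof of Theorem \ref{t:iff}}:
\begin{proof}
By \eqref{e:law}, it suffices to show that \eqref{e:iff} is equivalent to $\Psi(\eta)=O(\eta^{2/3})$.

Assume \eqref{e:iff}. Take $t_1=s\tau(\eta)$ and let $t_2\downarrow\tau(\eta)$. Since $\psi(t_2)<\eta$, we get $\psi(s\tau(\eta))\le B\eta s^{-3/2}$. Hence $\Psi(\eta)\le(B\eta)^{2/3}$.

Conversely, suppose that $\Psi(\eta)\le(B_0\eta)^{2/3}$ for $\eta\le\eta_0$, where $B_0\ge1$ and $0<\eta_0<a$. For $s<B_0^{-2}$ we have $\eta/s^2>B_0\eta s^{-3/2}$, so \eqref{e:Psi} forces $\psi(s\tau(\eta))\le B_0\eta s^{-3/2}$. For larger $s$, use monotonicity and the bound at $1/(2B_0^2)$. Together these give
\[
\psi(s\tau(\eta))\le3B_0^4\,\eta\,s^{-3/2},\qquad0<s\le1.
\]
If $\psi(t_2)<\eta\le\eta_0$, then $\tau(\eta)\le t_2$, so the same bound holds for $\psi(st_2)$. Taking $s=t_1/t_2$ and letting $\eta\downarrow\psi(t_2)$ proves \eqref{e:iff} with $B=3B_0^4$ whenever $\psi(t_2)<\eta_0$. If $\psi(t_2)\ge\eta_0$, then \eqref{e:iff} holds with $B=1/\eta_0$, because $\psi\le1$.
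\end{proof}

\noindent{\bf Proof of Proposition \ref{p:tail}}:
\begin{proof}
Let $w$ have risk at most $\eta$, and let $H$ be a plane containing the slope vectors of $w$ and $\theta$. By the tail assumption, there is $t_0\le C_\sigma\log(1/\eta)$ such that the event $E=\{\|X_H\|\le t_0\}$ satisfies $\E[1+\|X_H\|;E^c]\le\eta$. In particular $P(E)\ge1/2$.

The law of $(X_H,Y)$ given $E$ satisfies Conditions 1 and 2 with constants $1+t_0$ and $2U$. Under this law, $w$ has risk at most $2\eta$. Moreover, $\theta$ is $2\eta$-stationary for it, because $\nabla L_P(\theta)=0$ and $|V_q'|\le1$. Theorem~\ref{t:upper}(i) now gives
\[
R(\theta)\le\eta+170K^2(400K\eta)^{\kappa(q)},\qquad K\le C\log^5(1/\eta).
\]
Finally, $5\{2+\kappa(q)\}<14$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p:online}}:
\begin{proof}
Given the earlier messages, replacing one record changes the conditional law of only one message. It moves the center of that message by at most $2D\sqrt{p+1}/n$ in $L_1$ norm. The Laplace density, and hence the density of the transcript, changes by a factor of at most $e^\epsilon$.

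The derivative $V_q'$ is Lipschitz with constant $(q+1)^2/q$, so $\nabla L_P$ is $\Lambda$-Lipschitz. Given the past, the average message has mean $\nabla L_P(\theta_{j-1})$ and total variance at most $v^2$. Since $\rho\le1/\Lambda$,
\[
\E L_P(\theta_j)\le\E L_P(\theta_{j-1})-\frac\rho2\E\|\nabla L_P(\theta_{j-1})\|^2+\frac{\Lambda\rho^2v^2}{2}.
\]
Sum over $j$, and use $L_P(0)=1$ and $L_P\ge0$. This gives
\[
\E\|\nabla L_P(\theta_J)\|^2\le\frac2{\rho b}+\Lambda\rho v^2\le\frac{2\Lambda}b+3v\sqrt{\frac\Lambda b}.
\]
Apply Theorem~\ref{t:upper}(i) with $\gamma=\|\nabla L_P(\theta_J)\|$, use $\Psi(\delta)\le\delta^{\kappa(q)}$, and take expectations with Jensen's inequality.
\end{proof}

\end{document}
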